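\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On the assumptions behind ultrametricity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We weaken the assumptions under which an exchangeable array of overlaps is known to be organized as a tree. If the overlaps are scalar products, ultrametricity follows from a one-sided inequality, with a sharp constant, in place of the Ghirlanda--Guerra identities. If they take values in an arbitrary standard Borel space, these identities give a labelled tree, provided that the overlap distribution has at most one atom, or that its atoms are distinguished by a positive semidefinite function of the overlap. When there are no atoms, the tree is that of Bolthausen and Sznitman. Finally, the four-replica separability identity of Parisi and Ricci-Tersenghi excludes scalene triangles by itself, for every overlap distribution.
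\end{abstract}

\section{Introduction}

The mean-field theory of spin glasses~\cite{MPV} describes the low-temperature phase in terms of many equilibrium states. Its most distinctive prediction is ultrametricity: the states sit at the leaves of a tree, and the overlap of two states is fixed by the node at which their branches meet. It is natural to ask which general principles force this structure.

Two principles were singled out by Parisi and Ricci-Tersenghi~\cite{PR}. The first is replica equivalence, or stochastic stability~\cite{AC}, which is expressed by the identities of Ghirlanda and Guerra~\cite{GG}. The second is separability, or overlap equivalence: the overlap carries all the information on a pair of replicas. From the two together they deduced that there are no scalene triangles, and that the isosceles ones are ultrametric except possibly for neighbouring values. They carried out the computation for three, four and five values of the overlap, indicated how it extends to any finite number, and left open a direct proof in the continuum. Their argument treats the overlaps as labels and never uses the fact that they are scalar products.

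The later rigorous work does use this fact. For finitely many values, ultrametricity was obtained from a form of stochastic stability by Arguin and Aizenman~\cite{AA}, and from the Ghirlanda--Guerra identities by Panchenko~\cite{Pa10} and Talagrand~\cite{Ta}. Panchenko~\cite{Pa13} then proved that these identities imply ultrametricity for scalar products with an arbitrary distribution. His theorem has been extended to several positive semidefinite overlaps at once~\cite{Pa15} and given an approximate form for finite systems~\cite{Ja}. For recent results on particular models see~\cite{AL}.

The general theorem of~\cite{Pa13} thus rests on exact identities and on positivity. The aim of this paper is to weaken each of them, and to complete the argument of~\cite{PR}.

For scalar products, the identities can be replaced by an inequality. It is enough that, given the overlaps of $n$ replicas, a new replica becomes the strictly nearest neighbour of the first with probability at most $1/n$, for every $n\ge2$ (Theorem~\ref{th:record}). This contains the theorem of~\cite{Pa13}, and it becomes false if $1/n$ is replaced by $(1+\theta)/n$ with $\theta>0$.

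If we keep the identities, positivity is needed at most to tell apart the atoms of the overlap distribution. In particular, with one atom or none, the identities alone give a labelled tree, whatever the nature of the labels (Theorem~\ref{th:tree}). With no atoms the law of the tree is universal (Theorem~\ref{th:BS}). We do not settle the case of several atoms with no positivity at all.

Finally, the four-replica identity of~\cite{PR} excludes scalene triangles for every overlap distribution, and replica equivalence need not be assumed. Under the full assumptions of~\cite{PR} we also obtain their ordering of the values, with the only possible exceptions confined to disjoint pairs of atoms (Theorem~\ref{th:four}).

In the second section we fix the formalism, and in the third we state the assumptions. The results are in the fourth section, which is followed by our conclusions. The law of the tree is identified in Appendix I, and the algebra for four replicas is in Appendix II.

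\section{The probabilistic formalism}

An \emph{overlap array} is a random symmetric array $(q_{ab})$, indexed by pairs of distinct replicas $a,b\in\N=\{1,2,\dots\}$, with values in a standard Borel space $S$. We always assume that it is \emph{exchangeable}, i.e.\ that its law is invariant under finite permutations of the replicas. In a spin glass this law includes both the thermal average and the average over the disorder, in the infinite volume limit.

We denote by $\F_n$ the $\sigma$-field generated by the overlaps of the first $n$ replicas, and by $P$ the law of $q_{12}$. We put $p_c=P(\{c\})$. A value $c$ is an \emph{atom} if $p_c>0$ and is \emph{diffuse} otherwise.

A \emph{Gram array} is an overlap array with values in $[-1,1]$ which is almost surely positive semidefinite once we put $q_{aa}=1$. The scalar products of independent samples from a random measure on the unit ball of a Hilbert space, which are the setting of~\cite{Pa13}, form a Gram array.

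A real array is \emph{ultrametric} if
\begin{equation}
q_{12}\ge\min(q_{13},q_{23})\quad\text{almost surely.}\label{UM}
\end{equation}
For general labels we need a notion that does not refer to an order. We call an array \emph{hierarchical} if, almost surely, every finite set of at least two replicas can be split into two nonempty subsets such that all the overlaps between the two subsets are equal.

By repeated splitting, this means that the replicas of the set are the leaves of a rooted tree with labelled nodes, and that $q_{ab}$ is the label of the last common ancestor of $a$ and $b$. Such arrays are the symbolic ultrametrics of B\"ocker and Dress~\cite{BD}. They have no \emph{scalene} triangles, i.e.\ no triples with three different overlaps. An ultrametric array is hierarchical: if $t$ is the smallest overlap in the set, we split off one class of the equivalence relation ``$a=b$ or $q_{ab}>t$''.

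\section{The assumptions}

We consider three assumptions. Each theorem will say which of them it uses.

The first is the family of \emph{Ghirlanda--Guerra identities}: for $n\ge2$ and $a\le n$,
\begin{equation}
\PP(q_{a,n+1}\in\cdot\mid\F_n)=\frac1n\Big(P+\sum_{b\le n,\ b\ne a}\delta_{q_{ab}}\Big).\label{GG}
\end{equation}
They are preserved if we apply any Borel map to the entries, for instance a decreasing one. Without positivity we can therefore hope to deduce that the array is hierarchical, but not that it satisfies~(\ref{UM}).

The second assumption, for real arrays, is the \emph{record inequality}: for $n\ge2$,
\begin{equation}
\PP\Big(q_{1,n+1}>\max_{2\le b\le n}q_{1b}\ \Big|\ \F_n\Big)\le\frac1n\quad\text{almost surely.}\label{REC}
\end{equation}
Without the conditioning this holds for every exchangeable array, because at most one of $n$ numbers is strictly the largest. So (\ref{REC}) only asks that the trivial bound survive when the earlier overlaps are known.

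Under (\ref{GG}) the left side of (\ref{REC}) equals $P((\max_bq_{1b},\infty))/n$, so (\ref{GG}) implies (\ref{REC}). The converse is false. For example, (\ref{REC}) is preserved by mixing laws, whereas a mixture of two solutions of (\ref{GG}) with different $P$ violates (\ref{GG}) already for $n=2$.

The third assumption is the identity for four replicas that is derived from \emph{separability} in~\cite{PR}. With the notation
\[
\alpha^l=2\,\PP\big((q_{13},q_{23})\in\cdot\mid q_{12}=l\big),
\]
it reads
\begin{equation}
\PP\big((q_{14},q_{24})\in\cdot\mid\F_3\big)=\tfrac13\,\delta_{(q_{13},q_{23})}+\tfrac13\,\alpha^{q_{12}}.\label{SEP}
\end{equation}

\section{Results}

\subsection{A counting lemma}

The idea of duplicating a replica is due to Panchenko~\cite[Theorem 4]{Pa13}, who obtains it from an invariance principle based on (\ref{GG}). The following lemma replaces that principle by a counting argument.

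Fix $k\ge1$ and call the replicas $1,\dots,k$ the \emph{base}. A \emph{condition} $E(a)$, for $a>k$, is the event that the overlaps of $1,\dots,k,a$ lie in a Borel set which does not depend on $a$. A condition $D(a,b)$ is defined in the same way from $1,\dots,k,a,b$.

\begin{lemma}\label{le:count}
Let $\PP$ be any law of the array that is invariant under finite permutations of the replicas outside the base. Put $x=k+1$ and
\[
H_n=E(x)\cap\bigcap_{x<b\le n}D(x,b)^c .
\]
Suppose that $\PP(E(x))>0$ and that $\PP(D(x,n+1)\mid\F_n)\le1/n$ almost surely on $H_n$, for every $n\ge x$. Then
\[
\PP\big(E(x)\cap E(x+1)\cap D(x,x+1)^c\big)>0 .
\]
\end{lemma}

\begin{proof}
The hypothesis gives
\[
\PP(H_n)\ge\PP(E(x))\prod_{m=x}^{n-1}\Big(1-\frac1m\Big)=\PP(E(x))\,\frac{k}{n-1},
\]
so $\sum_n\PP(H_n)=\infty$. Suppose that the conclusion fails. By invariance, $E(x)\cap E(b)$ then implies $D(x,b)$ almost surely, for every $b>x$. Hence, on $H_n$, the replica $x$ is the only one among $k+1,\dots,n$ that satisfies $E$. Exchanging $x$ and $n$ we get
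\[
\PP(H_n)\le\PP(n\text{ is the first replica outside the base that satisfies }E).
\]
The events on the right are disjoint, so $\sum_n\PP(H_n)\le1$, a contradiction.
\end{proof}

\subsection{Scalar products}

\begin{theorem}\label{th:record}
A Gram array that satisfies the record inequality (\ref{REC}) is ultrametric. For every $\theta>0$ there is a Gram array that satisfies (\ref{REC}) with $(1+\theta)/n$ in place of $1/n$ and is not ultrametric.
\end{theorem}

\begin{proof}
Suppose that (\ref{UM}) fails. By exchangeability, the support of the law of $(q_{12},q_{13},q_{23})$ contains a point $(t_1,t_2,t_3)$ with $t_1<t_2\le t_3$. Fix $\varepsilon>0$. For a partition of $\{2,\dots,N\}$ into nonempty sets $J$ and $K$, let $A(J,K)$ be the event that all the overlaps of the first $N$ replicas are less than $t_3+\varepsilon$ and that
\[
q_{1a}<t_1+\varepsilon,\qquad q_{1b}>t_2-\varepsilon,\qquad q_{ab}>t_3-\varepsilon\qquad(a\in J,\ b\in K).
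\]
The event $A(\{2\},\{3\})$ has positive probability.

If $A(J,K)$ has positive probability, this remains true when we add a replica to either set. Indeed, relabel so that $N$ lies in the set to be enlarged. Take $k=N-1$, let $E(a)$ be the event $A(J,K)$ with $a$ in place of $N$, and let $D(a,b)=\{q_{ab}\ge t_3+\varepsilon\}$. On $H_n$ all the overlaps of $N$ with the other replicas up to $n$ are less than $t_3+\varepsilon$. Thus $D(N,n+1)$ sets a record for the replica $N$, and by (\ref{REC}) and exchangeability its conditional probability is at most $1/n$. Lemma~\ref{le:count} gives the claim.

We may therefore take $|J|=|K|=m$ for any $m$, and conclude with barycentres as in~\cite{Pa13}. On $A(J,K)$ represent the replicas by unit vectors $v_a$, and let $v_J$ and $v_K$ be the averages over $J$ and $K$. Both have squared norm at most $t_3+\varepsilon+2/m$, and $v_J\cdot v_K\ge t_3-\varepsilon$. Hence
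\[
t_2-t_1-2\varepsilon\le v_1\cdot(v_K-v_J)\le\|v_K-v_J\|\le2\sqrt{\varepsilon+1/m},
\]
which is false for small $\varepsilon$ and large $m$.

For the second statement, take three unit vectors with three different mutual scalar products, and sample from them with random Dirichlet$(\theta/2,\theta/2,\theta/2)$ weights. Scalene triangles have positive probability. Condition on the vectors of the first $n\ge2$ replicas. If the vector of replica 1 has been drawn more than once, no record is possible. Otherwise a record requires drawing either that vector or a vector not yet drawn, and there is at most one of the latter. This has probability at most $(1+\theta)/(n+3\theta/2)\le(1+\theta)/n$.
\end{proof}

\subsection{General labels}

\begin{theorem}\label{th:tree}
Let an overlap array with values in $S$ satisfy (\ref{GG}). Suppose that there is a Borel map $\kappa:S\to[-1,1]$, one-to-one on the set of atoms of $P$, such that $(\kappa(q_{ab}))$ is a Gram array. Then the array is hierarchical. In particular (take $\kappa=0$), the identities (\ref{GG}) alone imply that the array is hierarchical when $P$ has at most one atom.
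\end{theorem}

The next three lemmas use only (\ref{GG}). We call a pair with $q_{ab}=c$ a \emph{$c$-edge}, and we write $X_c\subset\N$ for the set of endpoints of the $c$-edges. We consider only values $c$ that occur in the array.

\begin{lemma}\label{le:parts}
Almost surely, for every diffuse $c$, the set $X_c$ is partitioned into \emph{parts} such that two of its elements form a $c$-edge exactly when they lie in different parts. Moreover, for any $c$-edge $yz$,
\begin{equation}
X_c=\{y,z\}\cup\{x:\ q_{xy}=c\ \text{ or }\ q_{xz}=c\}.\label{XC}
\end{equation}
\end{lemma}

\begin{proof}
Let $x,y,z,w$ be distinct. By (\ref{GG}) with $n=3$, almost surely, if $q_{xw}=q_{yz}$ and this value is diffuse, then it equals $q_{xy}$ or $q_{xz}$. This gives (\ref{XC}). In turn, (\ref{XC}) shows that the relation ``equal, or not joined by a $c$-edge'' is transitive on $X_c$. The parts are its classes.
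\end{proof}

By (\ref{XC}), once the base contains a $c$-edge, both ``$a\in X_c$'' and ``$a$ and $b$ lie in the same part of $X_c$'' are conditions in our sense.

We shall need to condition on the absence of a pattern from the whole infinite array. Fix $k\ge2$. Call an event $B$ \emph{admissible} if $\PP(B)>0$ and $B$ is the intersection of a decreasing sequence of events $B_N\in\F_N$, $N\ge k$, where $B_N$ is invariant under permutations of $k+1,\dots,N$. The law $\PP_B=\PP(\,\cdot\mid B)$ is then invariant under finite permutations of the replicas outside the base.

\begin{lemma}\label{le:cond}
If $B$ is admissible, $n\ge k$ and $a\le n$, then $\PP_B$-almost surely
\[
\PP_B(q_{a,n+1}=q_{12}\mid\F_n)=\PP(q_{a,n+1}=q_{12}\mid\F_n).
\]
\end{lemma}

\begin{proof}
For $m>n$ let $\chi_m$ be the indicator of $q_{am}=q_{12}$. By (\ref{GG}), for $m\ge n$,
\[
\PP(\chi_{m+1}=1\mid\F_m)=\frac{\theta+\chi_{n+1}+\dots+\chi_m}{m},
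\]
where $\theta\in[0,n]$ is $\F_n$-measurable. We work conditionally on $\F_n$. If $\theta$ is $0$ or $n$, the sequence $\chi$ is deterministic and there is nothing to prove. Otherwise $\chi$ is a P\'olya urn, so every finite word has positive probability and both symbols occur infinitely often.

The formula shows that, given $\chi_{n+1},\dots,\chi_N$, the rest of $\chi$ is independent of $\F_N$. Therefore
\[
\PP(B_N\mid\F_n,\chi)=\PP(B_N\mid\F_n,\chi_{n+1},\dots,\chi_N)=g(i,j),
\]
where, by exchangeability, the right side depends on the word only through its numbers $i$ and $j$ of ones and zeros. Since $B_{N+1}\subset B_N$, the function $g$ is nonincreasing in each argument. As $N\to\infty$ both arguments tend to infinity, so $\PP(B\mid\F_n,\chi)=\inf g$. This does not depend on $\chi$, and hence $B$ and $\chi$ are independent given $\F_n$.
\end{proof}

The next lemma is the main step. Its second statement says that a part cannot be singled out by finitely many replicas that lie outside it.

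\begin{lemma}\label{le:key}
\textup{(a)} Almost surely, if $c$ is diffuse and $X_c\ne\N$, then $X_c$ has at least three parts.

\textup{(b)} Fix $k\ge2$ and a condition $E$. Almost surely, if $c=q_{12}$ is diffuse and the set $\{a>k:E(a)\}$ is nonempty and contained in one part of $X_c$, then this part meets the base.
\end{lemma}

\begin{proof}
Let $B$ be admissible, let $n\ge k$, and work on the event that $c=q_{12}$ is diffuse. Suppose that $r\ge2$ parts of $X_c$ meet $\{1,\dots,n\}$, in $n_1,\dots,n_r$ elements. Under $\PP_B(\,\cdot\mid\F_n)$, let $\pi_i/n$ be the probability that $n+1$ lies in the $i$-th of these parts, and $\pi_0/n$ the probability that it lies in some other part. Apply Lemma~\ref{le:cond} and (\ref{GG}) to a replica of the $i$-th part. Since $p_c=0$, we obtain
\[
\pi_0+\sum_{1\le j\le r,\ j\ne i}\pi_j=\sum_{1\le j\le r,\ j\ne i}n_j\qquad(1\le i\le r).
\]
The differences $n_i-\pi_i$ are thus all equal, and
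\begin{equation}
\pi_i=n_i-\frac{\pi_0}{r-1}\le n_i .\label{PI}
\end{equation}

(a) Take $k=2$. Let $B$ be the event that $c=q_{12}$ is diffuse and that no $m\ge3$ has $q_{1m}=q_{2m}=c$, i.e.\ that $X_c$ has two parts. If $\PP(B)>0$, then $B$ is admissible. For $n=2$ we have $\pi_0=0$, so $\pi_1=\pi_2=1$ and $\PP_B(3\in X_c)=1$. By invariance, $X_c=\N$ almost surely on $B$. Exchangeability extends this from $q_{12}$ to all the overlaps.

(b) We may include in $E(a)$ the requirement that $c$ is diffuse and that $a$ lies in a part of $X_c$ which avoids the base. Let $B$ be the event that no two replicas satisfying $E$ form a $c$-edge. If (b) fails, then $B$ is admissible and $\PP_B(E(k+1))>0$. Let $D(a,b)$ say that $a$ and $b$ lie in the same part of $X_c$. On $H_n$, the part of $k+1$ contains no other replica up to $n$, so (\ref{PI}) gives $\PP_B(D(k+1,n+1)\mid\F_n)\le1/n$. By Lemma~\ref{le:count}, with positive $\PP_B$-probability two replicas satisfying $E$ lie in different parts. They form a $c$-edge, which contradicts the definition of $B$.
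\end{proof}

By exchangeability, for a given condition, (b) holds simultaneously for all the countably many choices of a base that contains a $c$-edge.

\begin{proof}[Proof of Theorem~\ref{th:tree}]
All the statements below hold almost surely.

\emph{Step 1. If $c\ne d$ are diffuse and $Z=X_c\cap X_d$ is nonempty, then one of $X_c$, $X_d$ is contained in a part of the other.}

If $Z$ contains no $d$-edge, it lies in one part of $X_d$. If it contains a $d$-edge, it is connected by $d$-edges, and so it lies in one part of $X_c$. By symmetry we may assume that $Z\subset A$, where $A$ is a part of $X_c$. It remains to show that $X_d\subset X_c$.

Suppose not. Then $X_c\neq\N$, and also $X_d\ne\N$, because $X_d$ misses $X_c\setminus A$. By Lemma~\ref{le:key}(a) both sets have at least three parts. Choose a $c$-edge $yy'$ that avoids $A$, so that $y,y'\notin X_d$. There are two cases.

If $X_d\setminus X_c$ contains a $d$-edge $zz'$, take $y,y',z,z'$ as the base. The nonempty set $Z$ is defined by a condition, and it lies in the part $A$, which avoids the base. This contradicts Lemma~\ref{le:key}(b).

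Otherwise $X_d\setminus X_c$ lies in one part $A'$ of $X_d$. Choose a $d$-edge $zz'$ that avoids $A'$, and take $z,z',y,y'$ as the base. The nonempty set $X_d\setminus X_c$ is defined by a condition, and $A'$ avoids the base. This is again a contradiction.

\emph{Step 2. If $c$ is diffuse and $z\notin X_c$, then $q_{zx}$ is the same for all $x\in X_c$.}

Suppose first that one of these overlaps is a diffuse value $d$. Then $X_d$ meets $X_c$ and contains $z$. By Step 1, $X_c$ lies in one part of $X_d$. This part does not contain $z$, so all the overlaps equal $d$.

Suppose now that they are all atoms, and not all equal. The Gram array $\tilde q_{ab}=\kappa(q_{ab})$ satisfies (\ref{GG}), so it is ultrametric by Theorem~\ref{th:record}. Since $X_c$ is connected by $c$-edges and $\kappa$ separates the atoms, there is a $c$-edge $xy$ with $\tilde q_{zx}>\tilde q_{zy}$. Ultrametricity gives $\kappa(c)=\tilde q_{zy}$. The set
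\[
T=\{a\in X_c:\ \tilde q_{za}>\kappa(c)\}
\]
therefore contains $x$. Any two of its elements have $\tilde q_{ab}>\kappa(c)$, so $T$ lies in one part of $X_c$. By Lemma~\ref{le:key}(a) there is a $c$-edge that avoids this part. Taking this edge and $z$ as the base, we contradict Lemma~\ref{le:key}(b).

\emph{Step 3. Every finite set $I$ with $|I|\ge2$ can be split.}

We use induction on $|I|$. If all the overlaps in $I$ are atoms, a splitting for the ultrametric array $\tilde q$ is also a splitting for $q$. Otherwise let $c$ be a diffuse value that occurs in $I$. If $I\subset X_c$, we split off the intersection of $I$ with one part. If not, we delete all the elements of $I\cap X_c$ but one, split the smaller set, and put the deleted elements on the side of the one we kept. By Step 2 this is a splitting of $I$.
\end{proof}

\subsection{Continuous distributions}

We recall a known fact (see~\cite{BR} and~\cite[Chapter 2]{book}). For every distribution $P$ on $[0,1]$ there is exactly one law of an ultrametric overlap array that satisfies (\ref{GG}), namely that of the Ruelle cascade~\cite{Ru}. When $P$ is uniform, it is the law of $(e^{-T_{ab}})$, where $T_{ab}$ is the time at which $a$ and $b$ merge in the coalescent of Bolthausen and Sznitman~\cite{BS}. We call this the \emph{Bolthausen--Sznitman array}.

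\begin{theorem}\label{th:BS}
Let an overlap array with values in $S$ satisfy (\ref{GG}), and let $P$ have no atoms. Let $L_{ab}(N)$ be the number of distinct values $c\ne q_{ab}$ such that $q_{am}=q_{bm}=c$ for some $m\le N$ other than $a$ and $b$. Then the limits
\[
U_{ab}=\lim_{N\to\infty}\frac{L_{ab}(N)}{\log N}
\]
exist almost surely and have the law of the Bolthausen--Sznitman array. Almost surely, $q_{ab}=q_{a'b'}$ if and only if $U_{ab}=U_{a'b'}$.
\end{theorem}

Every solution of (\ref{GG}) without atoms is thus a one-to-one relabelling, possibly random, of the same ultrametric array. By compactness we also learn something about distributions with small atoms.

\begin{corollary}\label{co}
For every $n$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If an overlap array satisfies (\ref{GG}) and all the atoms of $P$ have mass at most $\delta$, then the law of the pattern of equalities among the overlaps of $n$ replicas is within $\varepsilon$, in total variation, of that of the Bolthausen--Sznitman array.
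\end{corollary}

The proofs are in Appendix I.

\subsection{Four replicas}

We now return to the setting of~\cite{PR}, where only four replicas are involved and no positivity is assumed.

\begin{theorem}\label{th:four}
Let $(q_{ab})$ be an exchangeable symmetric array on four replicas, with values in $S$, that satisfies (\ref{SEP}). Then almost surely no triangle is scalene.

If moreover (\ref{GG}) holds for $n=2$, there are a Borel function $h:S\to[0,1]$ and a family of disjoint pairs of atoms with the following property. Almost surely, every triangle that is not equilateral has overlaps $(i,i,j)$ where either $h(i)<h(j)$ or $\{i,j\}$ is one of these pairs. In particular, if $P$ has at most one atom, $(h(q_{ab}))$ is ultrametric.
\end{theorem}

The exceptional pairs correspond to the small violations found in~\cite{PR}. The theorem shows that they cannot occur in the continuous part of $P$.

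\begin{proof}
We first reduce to the case where (\ref{GG}) holds for $n=2$. Let $\gamma^l$ be the first marginal of $\alpha^l$ minus $\delta_l$. By (\ref{SEP}),
\[
3\,\PP(q_{14}\in\cdot\mid\F_3)=\gamma^{q_{12}}+\delta_{q_{12}}+\delta_{q_{13}} .
\]
Exchanging replicas 2 and 3 gives $\gamma^{q_{12}}=\gamma^{q_{13}}$. The signed measure $\gamma=\gamma^{q_{ab}}$ is therefore almost surely the same for all six pairs. Conditioning on $\gamma$ preserves exchangeability. It also preserves $\alpha$ and (\ref{SEP}), because $\gamma$ is a function of $q_{12}$. After this conditioning we have $2\,\PP(q_{13}\in\cdot\mid q_{12})=\gamma+\delta_{q_{12}}$, and averaging over $q_{12}$ shows that $\gamma$ is the law of one overlap. This is (\ref{GG}) for $n=2$, which we assume from now on.

Off the diagonal, the law of $(q_{12},q_{13})$ is then $\frac12P\otimes P$. For $i\ne j$ put
\[
u_{ij}=\PP(q_{23}=i\mid q_{12}=i,\ q_{13}=j),\qquad s_{ij}=1-u_{ij}-u_{ji}.
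\]
Thus $u_{ij}$ is the weight of the triangles $(i,i,j)$, and $s_{ij}\ge0$ is the conditional probability of a scalene triangle. Following~\cite{PR}, we use the symmetry of a cycle of four overlaps, here in the form
\begin{equation}
\PP(q_{13}=q_{23}\ne q_{14}=q_{24})=\PP(q_{13}=q_{14}\ne q_{23}=q_{24}).\label{CYC}
\end{equation}
In Appendix II we deduce from (\ref{SEP}) and (\ref{CYC}) that
\begin{equation}
\int\Big(\int_{j\ne i}s_{ij}\,P(dj)\Big)^2P(di)+\int_{i,j,l\ \text{distinct}}u_{ij}u_{jl}(1-u_{il})\,dP^{\otimes3}\le0 .\label{SQ}
\end{equation}
Both terms are nonnegative, so both vanish. The first gives $s=0$ almost everywhere, and there are no scalene triangles.

Since now $u_{ij}+u_{ji}=1$, the second term gives, for almost every pair $i\ne j$ with $u_{ij}>0$,
\begin{equation}
u_{li}=0\quad\text{or}\quad u_{lj}=1\qquad\text{for almost every }l\notin\{i,j\}.\label{TR}
\end{equation}
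Call a pair \emph{mixed} if $0<u_{ij}<1$. For a mixed pair we can use (\ref{TR}) in both orders, and we find that $u_{li}\in\{0,1\}$ for almost every $l\notin\{i,j\}$. Hence, for almost every $i$, the set of values mixed with $i$ is, up to a null set, either empty or a single atom. By symmetry, almost every mixed pair consists of two atoms, and these pairs of atoms are disjoint.

Put $u_{jj}=1/2$ and $h(j)=\int u_{lj}\,P(dl)$. For almost every pair with $u_{ij}=1$, (\ref{TR}) gives $u_{li}\le u_{lj}$ for almost every $l$. Thus $h(i)\le h(j)$, and equality requires that $i$ and $j$ are diffuse and that $u_{\cdot i}=u_{\cdot j}$ almost everywhere.

If equality held on a set of pairs of positive measure, Fubini's theorem would give a set $C$ of diffuse values, with $P(C)>0$, and a function $f$ such that $u_{li}=f(l)$ almost everywhere on $C\times C$. Then $f(l)+f(i)=1$ there, so $f=1/2$, and almost all pairs in $C$ would be mixed. This is impossible. Hence $h(i)<h(j)$ for almost every pair with $u_{ij}=1$, which proves the theorem.
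\end{proof}

\section{Conclusions}

We have seen that the usual assumptions overlap more than was known. For scalar products an upper bound on the probability of a record is enough. For a distribution with at most one atom the Ghirlanda--Guerra identities produce a tree with no help from geometry. Both facts come from Lemma~\ref{le:count}: exchangeability does not allow a replica to remain alone of its kind among the first $n$ with a probability of order $1/n$. On four replicas, separability by itself excludes scalene triangles.

One question remains open. We do not know whether (\ref{GG}) alone implies that the array is hierarchical when $P$ has two or more atoms and no map $\kappa$ as in Theorem~\ref{th:tree} is available. In the simplest case, that of two labels, the question is whether a random graph that satisfies (\ref{GG}) can contain an induced path on four vertices. Corollary~\ref{co} shows that any violation becomes rare when all the atoms are small.

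\section*{Appendix I}

In this appendix we prove Theorem~\ref{th:BS} and Corollary~\ref{co}. In the theorem all values are diffuse, so Lemma~\ref{le:parts} and Step 1 of the proof of Theorem~\ref{th:tree} apply to all of them.

\subsection*{The classes seen from one replica}

Let $c_1,c_2,\dots$ be the distinct values of $q_{12},q_{13},\dots$ in order of appearance. Let $C_j=\{a:q_{1a}=c_j\}$, let $\Pi$ be the partition into these classes, and let $\Pi_N$ be its restriction to $\{2,\dots,N\}$. By (\ref{GG}), given $\F_n$, the replica $n+1$ joins a class with $n_j$ earlier members with probability $n_j/n$, and opens a new class with probability $1/n$. This is the Chinese restaurant process with parameter one. Almost surely every class has a positive limiting frequency, and the number $K_N$ of classes of $\Pi_N$ satisfies $K_N/\log N\to1$~\cite[Chapter 3]{Pi}. The transition rule also shows that $\F_N$ and $\Pi$ are independent given $\Pi_N$.

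Let $Y$ be the overlap array in which the $i$-th member of $C_j$ is renamed $(j,i)$, while replica 1 keeps its name. We claim that \emph{$Y$ is independent of $\Pi$, and that its law is invariant under finite permutations of the classes}. A similar independence of weights and overlaps appears in~\cite{Pa11}.

Let $Y^J$ be the restriction of $Y$ to replica 1 and to the indices $(j,i)$ with $i,j\le J$. Let $\pi$ be a possible value of $\Pi_N$ in which all these replicas are present. On $\{\Pi_N=\pi\}$, the law of $Y^J$ given $\Pi$ is its law given $\Pi_N=\pi$. Permute $2,\dots,N$ so as to bring these $J^2$ replicas, class after class, to the positions $2,\dots,J^2+1$. By exchangeability and the conditional independence above, the law in question is that of the overlaps of the first $J^2+1$ replicas, given that $\Pi_{J^2+1}$ consists of $J$ consecutive blocks of size $J$. It does not depend on $\pi$, and it is symmetric in the blocks. This proves the claim.

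\subsection*{The array $U$}

All the sets $X_{c_j}$ contain replica 1, so by Step 1 they are strictly nested. Write $i\prec j$ if $X_{c_i}\supsetneq X_{c_j}$. This happens exactly when the overlaps between $C_i$ and $C_j$ equal $c_i$. Thus $\prec$ is a total order determined by $Y$, and its law is invariant under finite permutations. It therefore has the law of the order of a sequence of independent uniform variables. In particular the limits
\[
r_j=\lim_{J\to\infty}\frac1J\,\#\{i\le J:\ i\prec j\}
\]
exist, are independent and uniform on $[0,1]$, and satisfy $r_i<r_j$ exactly when $i\prec j$.

Let $c=q_{ab}$. By (\ref{XC}) and Step 1, $L_{ab}(N)$ counts the values $d$ such that $X_d\supsetneq X_c$ and $X_d$ has an element $m\le N$ outside the part that contains $X_c$. It depends on the pair $ab$ only through $c$. For $b\in C_j$ we have $L_{1b}(N)=\#\{i\le K_N:i\prec j\}$, so $U_{1b}=r_j$. By exchangeability all the limits $U_{ab}$ exist, and $U$ is an exchangeable array.

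By Theorem~\ref{th:tree}, a triangle that is not equilateral has overlaps $(d,d,c)$, and then $X_c\subsetneq X_d$. The count for $c$ is at least the count for $d$, so $U$ is ultrametric.

Next we check that, after the renaming, $U$ is a function of $Y$ that commutes with finite permutations of the classes. If $a\in C_i$ and $b\in C_j$ with $i\ne j$, then $U_{ab}=\min(r_i,r_j)$. If $a,b\in C_j$ and $q_{ab}=c_j$, then $U_{ab}=r_j$. If $a,b\in C_j$ and $q_{ab}\ne c_j$, then for large $N$
\[
L_{ab}(N)=L_{1a}(N)+1+\ell\big(|C_j\cap\{1,\dots,N\}|\big),
\]
where $\ell(M)$ counts the values $d\notin\{c_j,q_{ab}\}$ such that $q_{am}=q_{bm}=d$ for some $m$ among the first $M$ members of $C_j$. Since $C_j$ has positive frequency, $U_{ab}=r_j+\lim_M\ell(M)/\log M$. All three expressions have the required form.

Since $Y$ is independent of $\Pi$, the law of $U_{1,n+1}$ given $Y$ and $\Pi_n$ is
\[
\frac1n\Big(\delta_{r_{K+1}}+\sum_{b=2}^n\delta_{U_{1b}}\Big),\qquad K=K_n .
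\]
Now condition only on $\Pi_n$ and on the entries of the renamed array $U$ within replica 1 and the first $K$ classes. These data determine $(U_{ab})_{a,b\le n}$. The sequence $(r_j)_{j>K}$ is conditionally exchangeable, and its empirical distribution is uniform, so $r_{K+1}$ is conditionally uniform. Hence $U$ satisfies (\ref{GG}) with the uniform distribution. Being ultrametric, it has the law of the Bolthausen--Sznitman array.

We have seen that equal values of $q$ give equal values of $U$. Conversely, two pairs with a common replica and the same $U$ have the same $q$, because the $r_j$ are distinct. By Lemma~\ref{le:parts} applied to $U$, the pairs with a given value of $U$ form a connected graph, so they all have the same $q$. This proves Theorem~\ref{th:BS}.

\subsection*{Small atoms}

Consider any sequence of arrays satisfying (\ref{GG}) whose largest atoms have mass $\delta\to0$. In each array replace the distinct values by independent uniform marks in $[0,1]$. A sample from $P$ coincides with one of the overlaps of the first $n$ replicas with probability at most $n^2\delta$. The marked array therefore satisfies the $n$-th identity (\ref{GG}), with the uniform distribution, up to an error $n\delta$ in total variation.

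Along a subsequence the marked arrays converge in law, and the probabilities of all finite patterns of equalities converge too. Testing with continuous functions, we see that the limit satisfies (\ref{GG}) with the uniform distribution. Given the pattern, the distinct marks are independent and uniform, so the pattern probabilities of the limit are the limits of the pattern probabilities. By Theorem~\ref{th:BS} they are those of the Bolthausen--Sznitman array. As the sequence was arbitrary, Corollary~\ref{co} follows.

\section*{Appendix II}

In this appendix we prove (\ref{SQ}). All integrals are with respect to $P$, and $\int'$ denotes an integral over $l\notin\{i,j\}$.

By exchangeability and the definition of $u$, for almost every $l$ the measure $\alpha^l$ has the following components:
\begin{itemize}
\item $u_{il}\,P(di)$ on the points $(i,i)$ with $i\ne l$;
\item $u_{lj}\,P(dj)$ on the points $(l,j)$ with $j\ne l$, and the same on the points $(j,l)$;
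\item a mass $e_l$ at the point $(l,l)$.
\end{itemize}
The remainder corresponds to scalene triangles. The first marginal of $\alpha^l$ is $P+\delta_l$, so $e_l=1+p_l-\int_{j\ne l}u_{lj}$. For $i\ne j$ we use $1=p_i+p_j+\int'1$ to write this as
\begin{equation}
e_j=2p_j+p_i(1-u_{ji})+\int'(1-u_{jl}).\label{EJ}
\end{equation}

We compute both sides of (\ref{CYC}) with (\ref{SEP}). The delta term does not contribute to the left side. Six times the left side is
\[
\iint_{i\ne j}\Big[e_ju_{ij}+e_iu_{ji}+\int'u_{il}u_{jl}\Big],
\]
where the three terms correspond to $q_{12}=j$, $q_{12}=i$ and $q_{12}=l\notin\{i,j\}$. Six times the right side is
\[
2\,\PP(q_{13}\ne q_{23})+\int\sum_{i\ne j}\alpha^l(\{(i,j)\})^2\,P(dl)\ \ge\ \iint_{i\ne j}\big[1+p_ju_{ij}^2+p_iu_{ji}^2\big],
\]
where in the sum we kept only the terms with $i=l$ or $j=l$. Hence $\iint_{i\ne j}\Delta_{ij}\le0$, with
\[
\Delta_{ij}=1+p_ju_{ij}^2+p_iu_{ji}^2-e_ju_{ij}-e_iu_{ji}-\int'u_{il}u_{jl}.
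\]
We insert (\ref{EJ}), the same formula for $e_i$, and $1=p_i+p_j+\int'1$. Collecting the coefficients of $p_j$ and $p_i$ and the integrand, we find
\begin{align*}
\Delta_{ij}={}&s_{ij}\Big[p_j(1-u_{ij})+p_i(1-u_{ji})+\int'(1-u_{il}u_{jl})\Big]\\
&+\int'\big[u_{ij}u_{jl}(1-u_{il})+u_{ji}u_{il}(1-u_{jl})\big].
\end{align*}
When $s=0$, the integrand in the second line is the double-parenthesis symbol of~\cite{PR}. Every term is nonnegative. Moreover $1-u_{ij}\ge s_{ij}$ and $1-u_{il}u_{jl}\ge1-u_{il}\ge s_{il}$, so
\[
\Delta_{ij}\ge s_{ij}\int_{l\ne i}s_{il}+\int'u_{ij}u_{jl}(1-u_{il}).
\]
Integrating over $i\ne j$ gives (\ref{SQ}).

\end{document}
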